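\documentclass[authoryear,preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\gap}{\operatorname{gap}}

\journal{arXiv}

\begin{document}
\begin{frontmatter}
\title{A Counting Proof of Stability and Generalization for First-order Bilevel Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bilevel minimax optimization tunes an upper-level variable on validation data while a lower-level game is solved on training data. Zhang and Yuan (2026) give generalization bounds for three stochastic gradient descent-ascent solvers of this problem with Lipschitz and smooth objectives. We derive all three bounds from one count: after $t$ rounds, at most $t$ validation examples have been read. The proof applies the triangle inequality to the increments of two runs. It needs no smoothness, no recursion for the distance between the runs, and no case distinction on the step sizes. It also gives more. With $m_1$ validation examples and $T$ rounds, the single-timescale solver has generalization gap $\Ord(T/m_1)$ for every step-size constant. For the two-timescale solvers with inner loops of length at most $N$, bounds exponential in $T$ are replaced by $\Ord(T^2(1+\ln N)/m_1)$.
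\end{abstract}

\begin{keyword}
Bilevel minimax optimization \sep algorithmic stability \sep generalization error
\end{keyword}
\end{frontmatter}

\section{Introduction}

In bilevel minimax optimization (BMO), the upper-level loss is evaluated at a saddle point of a lower-level game:
\begin{equation}\label{eq:bmo}
\begin{aligned}
&\min_{x\in\mathbb{R}^{d_x}}\ \E_{\xi}\left[f(x,y^*(x),z^*(x);\xi)\right]\\
&\text{s.t. } (y^*(x),z^*(x)) \text{ solves } \min_{y\in\mathbb{R}^{d_y}}\max_{z\in\mathbb{R}^{d_z}}\E_\zeta\left[g(x,y,z;\zeta)\right].
\end{aligned}
\end{equation}
Here $\xi$ is a validation example and $\zeta$ is a training example. For instance, $x$ may weight the training data of a generative adversarial network whose two players are $y$ and $z$.

\citet{zy26} study three solvers for \eqref{eq:bmo}: single-timescale stochastic gradient descent-ascent (SSGDA), and its two-timescale versions with one inner loop (TSGDA-1) or two (TSGDA-2). Their main result, stated solver by solver in their Theorems 2, 3, 5 and 6, bounds the upper-level generalization gap without convexity. Table~\ref{tab:summary} lists their bounds beside those proved here.

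\begin{table}[!t]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{lll}
\toprule
Algorithm & \citet{zy26} & This paper\\
\midrule
SSGDA, $0<c_1<1/7$ & $T/m_1$ & $T/m_1$\\
SSGDA, $c_1=1/7$ & $T\ln T/m_1$ & $T/m_1$\\
SSGDA, $c_1>1/7$ & $T^{7c_1}/m_1$ & $T/m_1$\\
TSGDA-1 & $\sqrt3^{\,T}T^{c_2+1}K^{(c_4+1)T+1}/m_1$ & $T^2(1+\ln K)/m_1$\\
TSGDA-2 & $\sqrt3^{\,T}T^{c_5+1}N^{(c_8+1)T+1}/m_1$ & $T^2(1+\ln N)/m_1$\\
\midrule
Conditions on $f,g$ & Lipschitz and smooth & Lipschitz\\
\bottomrule
\end{tabular}}
\caption{Orders of the generalization bounds. There are $m_1$ validation examples and $T$ rounds, the inner loops have lengths $K$ and $Q$, and $N=\max\{K,Q\}$. The step-size constants $c_1,\dots,c_8$ are defined in Theorems~\ref{thm:ssgda}--\ref{thm:ts2}.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\emph{Stability through a recursion.}
An algorithm generalizes if replacing one example changes its output only a little \citep{be02,ssss10}. We measure this change by the on-average argument stability of \citet{ly20}. The standard way to bound it for a gradient method is due to \citet{hrs16}. One uses smoothness to bound the factor by which a step expands the distance between two runs, unrolls the resulting recursion, and estimates a sum of products of these factors. \citet{lyyy21} and \citet{fo21} take this route for minimax problems.

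\emph{Generalization for bilevel problems.}
Stability bounds for a lower-level minimization problem are given by \citet{bao21}, \citet{ding22} and \citet{zhang24sbo}. Here expansion has to be tracked through the inner loop as well as the outer one. The nonconvex two-timescale bounds of \citet{zhang24sbo} grow exponentially with the number of rounds, as do their BMO counterparts in \citet{zy26}. The arXiv version of the latter paper refers to appendices for its proofs but does not include them. Our comparison of methods is therefore with the standard recursion.

\emph{Stability through unread examples.}
Two coupled runs agree until the replaced example is first drawn. \citet[Section 3.5]{hrs16} use this to delay the start of their recursion, as do \citet[Lemma 3.1]{bfgt20} for nonsmooth convex losses. The work closest to ours is \citet{lei23}, which drops the recursion for \emph{sampling-determined} algorithms. It shows that an output of norm at most $B$, computed from $T$ sampled examples out of $m_1$, has argument stability $2BT/m_1$. \citet{zhang24mm} carry this over to minimax problems. If $B$ is taken to be the length of the whole trajectory, Lei's argument already yields the two-timescale orders in the last column of Table~\ref{tab:summary}, although we have not seen this consequence recorded. For SSGDA it yields $\Ord(T\ln T/m_1)$, which falls short of the first row. This leaves the following question.

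\begin{framed}
\noindent\textbf{\emph{Can all the BMO bounds be proved, with no loss, just by counting the examples that have been read?}}
\end{framed}

\subsection{Contributions}

They can, if the count is applied to each increment of the trajectory separately.

\begin{itemize}
\item We show that an algorithm which reads one validation example per round, and moves by at most $a_t$ in round $t$, has on-average argument stability at most $\frac{2}{m_1}\sum_{t\le T}t\,a_t$. The proof never estimates how a gradient varies from one point to another, so the interaction of $x$, $y$ and $z$ plays no role.
\item We obtain every row of Table~\ref{tab:summary} by substituting the step sizes into this sum. For SSGDA the count $t$ cancels the step size $1/t$. For TSGDA-1 and TSGDA-2 an inner loop contributes one harmonic sum.
\end{itemize}

\citet{zy26} also state $l_2$ versions of the link between stability and generalization, and an optimization and excess-risk result under convexity. The bounds in Table~\ref{tab:summary} do not rely on these separate statements, and we do not treat them.

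\section{Problem Formulation}

Write $w=(x,y,z)$ and let $\|\cdot\|$ be the Euclidean norm. The validation set $\D_{m_1}=\{\xi_i\}_{i=1}^{m_1}$ is an i.i.d.\ sample from $\mathbb{D}_1$, independent of the training set $\D_{m_2}=\{\zeta_j\}_{j=1}^{m_2}$. The upper-level population and empirical risks are
\[
\R(w)=\E_{\xi\sim\mathbb{D}_1}[f(w;\xi)],\qquad
\R_{\D_{m_1}}(w)=\frac1{m_1}\sum_{i=1}^{m_1}f(w;\xi_i).
\]
A randomized algorithm $A$ with output $w^T=A(\D_{m_1},\D_{m_2})$ has generalization gap
\[
\gap(A)=\E\left[\R(w^T)-\R_{\D_{m_1}}(w^T)\right].
\]
The expectation is over both samples and the random seed of $A$, which is independent of the data.

\subsection{Learning Algorithms}\label{sec:alg}

Each solver starts at a fixed point $w^0$ and runs rounds $t=1,\dots,T$. Round $t$ takes $w^{t-1}$ to $w^t$ by $K$ descent steps, $Q$ ascent steps and one upper-level step:
\begin{equation}\label{eq:steps}
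\begin{aligned}
y&\leftarrow y-\gamma_1^{t,k}\,\nabla_y g(w;\zeta), && k=1,\dots,K,\\
z&\leftarrow z+\gamma_2^{t,q}\,\nabla_z g(w;\zeta), && q=1,\dots,Q,\\
x&\leftarrow x-\eta^t\,\nabla_x f(w;\xi_{i_t}).
\end{aligned}
\end{equation}
The step sizes are prescribed nonnegative numbers. The seed selects the index $i_t$ and the index of the training example $\zeta$ used in each lower-level step, for instance uniformly at random.

SSGDA has $K=Q=1$. TSGDA-1 has $K=Q$ and alternates descent and ascent steps in one loop. TSGDA-2 runs the $K$ descent steps and then the $Q$ ascent steps. The upper-level step may come first or last. Each gradient may be evaluated at the current point or at an earlier one, so simultaneous updates are included.

\begin{remark}
The pseudocode of \citet{zy26} belongs to their missing appendices. We follow their main text, and draw one validation example per round as in Algorithms 1 and 2 of the predecessor paper \citep{zhang24sbo}. \ref{app:variants} covers other conventions, including second-order upper-level gradients, projections and minibatches. It also shows that their two-timescale bounds would be false for full-batch upper-level steps. All our counters start at $1$, so their $c/((k+1)L)$ reads $c/(kL)$ here.
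\end{remark}

\subsection{Preliminaries}

All maps are taken to be measurable, with $\E|f(w^0;\xi)|<\infty$ so that the risks exist. We use only the first of the two assumptions of \citet{zy26}.

\begin{assumption}\label{ass:lip}
(Joint Lipschitz Continuity). For all $\xi$ and $\zeta$, the differentiable functions $f(\cdot;\xi)$ and $g(\cdot;\zeta)$ are $\ell$-Lipschitz in $w$.
\end{assumption}

Their second assumption is that $\nabla f$ and $\nabla g$ are $L$-Lipschitz. We keep the letter $L$ in the step sizes for comparison, but in our theorems it may be any positive number.

Under Assumption~\ref{ass:lip}, every gradient in \eqref{eq:steps} has norm at most $\ell$. Adding up the steps of one round gives
\begin{equation}\label{eq:length}
\|w^t-w^{t-1}\|\le \ell\Big(\eta^t+\sum_{k=1}^K\gamma_1^{t,k}+\sum_{q=1}^Q\gamma_2^{t,q}\Big).
\end{equation}

\begin{definition}\label{def:stab}
(On-average Argument Stability \citep{ly20}). Let $\D_{m_1}^{(i)}$ be $\D_{m_1}$ with $\xi_i$ replaced by an independent draw from $\mathbb{D}_1$. Let $w_i^0,\dots,w_i^T$ be the iterates of $A$ on $(\D_{m_1}^{(i)},\D_{m_2})$, computed with the same seed as $w^0,\dots,w^T$. The $l_1$ on-average argument stability of $A$ is
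\[
\beta(A)=\E\Big[\frac1{m_1}\sum_{i=1}^{m_1}\|w^T-w_i^T\|\Big].
\]
\end{definition}

\section{Theoretical Assessments}

We state one general inequality and then specialize it to the three solvers. The proofs are in \ref{app:proofs} and use no outside result.

\subsection{Connection between Step Lengths, Stability and Generalization}

\begin{theorem}\label{thm:count}
Let Assumption~\ref{ass:lip} hold, and let $A$ start at a fixed $w^0$. Suppose that its seed selects indices $i_1,\dots,i_T$, and that each $w^t$ is a function of the seed, the training set and $\xi_{i_1},\dots,\xi_{i_t}$. If $a_1,\dots,a_T$ are constants such that $\|w^t-w^{t-1}\|\le a_t$ in every run, then
\[
\text{\rm(I)}\quad \beta(A)\le\frac{2}{m_1}\sum_{t=1}^T t\,a_t,
\qquad\qquad
\text{\rm(II)}\quad |\gap(A)|\le \ell\,\beta(A).
\]
\end{theorem}

\begin{remark}
Part (II) is the standard replace-one argument \citep{ssss10,ly20}. Part (I) refines the argument of \citet{lei23}, which gives the weight $T$ where we have $t$. The increment of round $t$ cannot depend on examples first read later, and this saves the logarithm when $a_t$ is of order $1/t$.
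\end{remark}

\subsection{Generalization Analysis for SSGDA}

\begin{theorem}\label{thm:ssgda}
Let Assumption~\ref{ass:lip} hold, and let $A$ be SSGDA with step sizes $\max\{\eta^t,\gamma_1^{t,1},\gamma_2^{t,1}\}\le c_1/(tL)$, where $c_1>0$. Then
\[
\beta(A)\le\frac{6c_1\ell}{L}\cdot\frac{T}{m_1},\qquad
|\gap(A)|\le\frac{6c_1\ell^2}{L}\cdot\frac{T}{m_1}.
\]
\end{theorem}

\begin{remark}
For $T\ge2$ we have $T\le T\ln T/\ln2$, and $T\le T^{7c_1}$ when $c_1>1/7$. So Theorem~\ref{thm:ssgda} contains every case of Theorems 2 and 3 of \citet{zy26}, and improves the order when $c_1\ge1/7$. The step sizes need not be monotone or at most $1$.
\end{remark}

\subsection{Generalization Analysis for TSGDA-1}

In the two-timescale solvers the inner step-size schedule restarts in every round, while $y$ and $z$ carry over.

\begin{theorem}\label{thm:ts1}
Let Assumption~\ref{ass:lip} hold, and let $A$ be TSGDA-1 with $\eta^t\le c_2/(tL)$ and $\gamma_1^{t,k},\gamma_2^{t,k}\le c_3/(kL)$, where $c_2,c_3>0$. With $c_4=\max\{c_2,c_3\}$,
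\[
|\gap(A)|\le\ell\,\beta(A)\le\frac{6c_4\ell^2}{L}\cdot\frac{T^2(1+\ln K)}{m_1}.
\]
\end{theorem}

\subsection{Generalization Analysis for TSGDA-2}

\begin{theorem}\label{thm:ts2}
Let Assumption~\ref{ass:lip} hold, and let $A$ be TSGDA-2 with $\eta^t\le c_5/(tL)$, $\gamma_1^{t,k}\le c_6/(kL)$ and $\gamma_2^{t,q}\le c_7/(qL)$, where $c_5,c_6,c_7>0$. With $c_8=\max\{c_5,c_6,c_7\}$ and $N=\max\{K,Q\}$,
\[
|\gap(A)|\le\ell\,\beta(A)\le\frac{6c_8\ell^2}{L}\cdot\frac{T^2(1+\ln N)}{m_1}.
\]
\end{theorem}

\begin{remark}
For integers $T,N\ge1$ we have $T\le\sqrt3^{\,T}$ and $1+\ln N\le N$. Hence, for all $c,c'\ge0$,
\begin{equation}\label{eq:compare}
T^2(1+\ln N)\le T^2N^2\le\sqrt3^{\,T}\,T^{c+1}N^{(c'+1)T+1}.
\end{equation}
So Theorems~\ref{thm:ts1} and~\ref{thm:ts2} imply Theorems 5 and 6 of \citet{zy26} for all $T$, $K$, $Q$ and $m_1$. Their restriction of the step-size constants to $(0,1)$ is not needed.
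\end{remark}

\section{Conclusion}

The generalization bounds for SSGDA, TSGDA-1 and TSGDA-2 follow from two properties of the solvers: a round moves a bounded distance, and it reads one validation example. Using only these properties removes the smoothness assumption, the threshold $c_1=1/7$ and the exponential dependence on $T$. We do not claim that the resulting rates are optimal, in particular for smooth objectives.

\appendix

\section{Proofs of Theorems \ref{thm:count}--\ref{thm:ts2}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
(I) Fix the data, the replacement examples and the seed. Write $\Delta^t=w^t-w^{t-1}$ and $\Delta_i^t=w_i^t-w_i^{t-1}$. If $i\notin\{i_1,\dots,i_t\}$, the two runs agree through round $t$, so $\Delta^t=\Delta_i^t$. For each of the at most $t$ other indices, $\|\Delta^t-\Delta_i^t\|\le2a_t$. All runs start at $w^0$, and therefore
\[
\sum_{i=1}^{m_1}\|w^T-w_i^T\|
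\le\sum_{t=1}^T\sum_{i=1}^{m_1}\|\Delta^t-\Delta_i^t\|
\le\sum_{t=1}^T 2t\,a_t .
\]
Divide by $m_1$ and take expectations.

(II) All outputs lie within $\sum_t a_t$ of $w^0$, so the expectations below are finite. The output $w_i^T$ is independent of $\xi_i$ and has the same law as $w^T$. Thus $\E f(w_i^T;\xi_i)=\E\R(w^T)$, and
\[
|\gap(A)|=\Big|\frac1{m_1}\sum_{i=1}^{m_1}\E\big[f(w_i^T;\xi_i)-f(w^T;\xi_i)\big]\Big|\le\ell\,\beta(A).\qedhere
\]
\end{proof}

Round $t$ of \eqref{eq:steps} reads no validation example other than $\xi_{i_t}$. So Theorem~\ref{thm:count} applies to all three solvers, and it remains to read off $a_t$ from \eqref{eq:length}.

\begin{proof}[Proof of Theorem~\ref{thm:ssgda}]
Take $a_t=3c_1\ell/(tL)$. Then $2\sum_t t\,a_t=6c_1\ell T/L$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:ts1} and~\ref{thm:ts2}]
Let $c=c_4$ or $c=c_8$ respectively, and let $N=\max\{K,Q\}$. Since $\sum_{k\le N}1/k\le1+\ln N$, we may take $a_t=3c\ell(1+\ln N)/L$. Then $2\sum_t t\,a_t\le6c\ell T^2(1+\ln N)/L$.
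\end{proof}

\section{Other Conventions for the Solvers}\label{app:variants}

The proofs above are complete for the solvers of Section~\ref{sec:alg}. Here we check that the bounds of \citet{zy26} follow in the same way under other readings of their description. For the two-timescale solvers, $c$ denotes $c_4$ or $c_8$.

\emph{(a) Outer step sizes in the inner loop.}
Their displayed inner recursions use $\eta^t$, whereas their theorems use inner step sizes. With $\eta^t$ in every step, \eqref{eq:length} allows $a_t=3c\ell N/(tL)$, whatever the signs of the steps. Then $\beta(A)\le6c\ell TN/(Lm_1)$, which suffices by \eqref{eq:compare}.

\emph{(b) Projections.}
Suppose that $w^0$ lies in a product of closed convex sets on which the gradients have norm at most $\ell$, and that each step is projected back onto this product. Projection does not lengthen a step that starts in the set. So \eqref{eq:length} and all the bounds are unchanged.

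\emph{(c) Second-order upper-level gradients.}
Suppose that the upper-level step differentiates through the lower-level steps of its round. That is, its direction is the $x$-gradient of $w\mapsto f(\Phi_t(w);\xi_{i_t})$, where $\Phi_t$ is the composition of those steps. Assume, as \citet{zy26} do, that $\nabla g$ is $L$-Lipschitz and $c<1$.

A lower-level step of size $\gamma$ is a $(1+\gamma L)$-Lipschitz map of $w$, and a simultaneous pair of steps has Lipschitz constant at most the product of the two factors. The upper-level direction therefore has norm at most $\ell\Lambda$, where $\Lambda=\prod(1+\gamma L)$ over the lower-level steps of the round. For SSGDA, $\Lambda\le(1+c_1)^2$, so Theorem~\ref{thm:ssgda} holds with this extra constant factor. For the other two solvers,
\[
\Lambda\le\prod_{k=1}^K\Big(1+\frac1k\Big)\prod_{q=1}^Q\Big(1+\frac1q\Big)=(K+1)(Q+1)\le4N^2 .
\]
A round then has length at most $c\ell(4N^2+2N)/L\le6c\ell N^2/L$. Theorem~\ref{thm:count} gives $\beta(A)\le12c\ell T^2N^2/(Lm_1)$, which again suffices by \eqref{eq:compare}.

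\emph{(d) Minibatches.}
An average of gradients has norm at most $\ell$, so training batches of any size change nothing. With validation batches of size $b$, at most $bt$ examples are read in $t$ rounds, and the bounds are multiplied by $b$.

Some restriction on the validation batch is necessary, because the two-timescale bounds of \citet{zy26} fail for full batches. Take scalar $x,y,z$, $w^0=0$, $\xi$ uniform on $\{-1,1\}$, and
\[
f(w;\xi)=-(x+y)\xi,\qquad g(w;\zeta)=\cos(x/10+y).
\]
Both of their assumptions hold, with $\ell=\sqrt2$ and $L=1.01$. The choices $K=Q=1$, $\gamma_1=\gamma_2=0.9$ and $\eta^t=1/(2t)$ meet their step-size conditions. With $s=\frac1{m_1}\sum_i\xi_i$, the full-batch iteration is
\[
y^t=y^{t-1}+0.9\sin(x^{t-1}/10+y^{t-1}),\qquad x^t=x^{t-1}+\frac{s}{2t}.
\]
So $x^T+y^T=h_T(s)$ for a smooth function $h_T$ that does not depend on $m_1$ and has $h_T(0)=0$. Denote derivatives in $s$ at $s=0$ by dots. For $t\ge1$ we have $\dot x^t\ge1/2$ and $\dot y^t=1.9\,\dot y^{t-1}+0.09\,\dot x^{t-1}$. Hence $h_T'(0)\ge0.045\cdot1.9^{T-2}$ for $T\ge2$.

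The population risk is zero, so $\gap(A)=\E[s\,h_T(s)]$. Also $\E s^2=1/m_1$ and $\E|s|^3\le(\E s^4)^{3/4}\le(3/m_1^2)^{3/4}$. Taylor's theorem on $[-1,1]$ now gives, for each fixed $T\ge2$,
\[
\lim_{m_1\to\infty}m_1\gap(A)=h_T'(0)\ge0.045\cdot1.9^{T-2}.
\]
Since $1.9>\sqrt3$, the gap is not $\Ord(\sqrt3^{\,T}T^2/m_1)$.

\end{document}
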